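# Where the Long Tail Is Memorized: The Capacity of the Last Layer under Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Zhang found that a trained network stores its rare examples mostly in its representation, even when its last layer has more parameters than there are examples. Known lower bounds on memorization concern the model as a whole and do not explain this. We determine how much of a long tail a linear last layer can learn when the representation does not memorize.

Our tail consists of $N$ independent subpopulations from an arbitrary prior, with random binary labels. Accuracy is the fraction of label variance explained on fresh examples. For every learner, this fraction is at most twice the memorization of its representation, plus a term governed by one rank-constrained contrastive objective. A frozen representation with a Hebbian last layer attains that objective. The bounds match up to squaring the accuracy and, at constant accuracy, changing $N$ by a factor polylogarithmic in the width and output range.

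We give two applications, for networks with outputs bounded by $\exp(N^{1/10})$. For $d$-dimensional hypercube clusters seen once each, with $\ln^2N\le d\le\mathrm{poly}(N)$, width $2N$ suffices, but a representation that does not memorize needs width $N^{\Theta(\log d)}$. At any polynomial width, the representation alone must retain $\Omega(Nd/\log N)$ bits that are irrelevant to the task. For a second tail, on $d\approx N^{1/10}$ input bits, avoiding memorization requires width $2^d/\mathrm{poly}(N)$. Networks with quadratic activations and polynomial width learn this tail at a depth of order $\log N$, and at that depth all but the lowest $O(\log\log N)$ layers must memorize.

## 1 Introduction

When much of a data distribution lies in rare subpopulations, a single training example may be the only evidence about a test point. Feldman [Fel20] proposed this as the reason learning algorithms memorize. Feldman and Zhang [FZ20] tested the proposal and found many memorized examples that each decide the prediction on a similar test image.

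One of their experiments raises a further question. They trained a ResNet50 on CIFAR-100, froze its representation, and repeated their subsampling procedure on the last layer only. The number of examples with memorization estimate above $0.25$ fell from 18,099 to 38. The last layer had over 200,000 parameters for 50,000 examples, yet the representation had already absorbed the rare examples. They left a detailed understanding of this process open.

The finding could be an accident of gradient descent. In that case one could train the representation privately, or on public data, and keep all example-specific information in a linear layer that is cheap to inspect and refit. Alternatively, accuracy on the tail could force the representation to memorize.

Counting does not separate these possibilities. A linear layer of width $N$ on generic features fits any $N$ labels [Cov65]. A layer of polynomial width has room for the whole dataset, so it is compatible with every lower bound on the information stored in a model. We need to know when labels stored in the last layer can transfer to new members of their subpopulations.

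### 1.1 Overview

We answer this question for squared loss and any prior on subpopulations. A simple way to store examples in a last layer is to add up one vector per example, signed by its label. The best accuracy of this rule at width $D$ is described by a quantity $H(D,N)$, which we call the *lookup value*.

Theorem 1 shows that, within the slack stated in the abstract, no last layer does better unless the representation memorizes. The representation may be trained on the same data, by any algorithm and with any architecture. The last layer may also be chosen by any algorithm. The only restriction is on the size of the outputs, and it enters through a logarithm.

We then examine two tails.

- For hypercube clusters, the model of Brown et al. [BBFST21], a representation of polynomial width must store irrelevant information within a logarithmic factor of the size of the dataset (Theorem 2). This holds even if the last layer is far larger than the dataset.
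- For a tail of random subspaces, a representation that does not memorize is useless until it has almost one coordinate per possible input (Theorem 3). For quadratic networks this forces memorization into nearly every layer (Corollary 5).

The bounds extend to cross-entropy and to classification with a margin when the logits are suitably bounded (Corollary 4). We prove no bound for unrestricted 0–1 loss.

### 1.2 Related Work

The closest work on memorization is [BBFST21], which proves that accurate models for certain long-tailed tasks contain $\Omega(Nd)$ irrelevant bits. Feldman, Kornowski and Lyu [FKL25] give a general method based on strong data processing inequalities, and there are recent refinements [IRP26, LBM26]. We take the hypercube clusters, the measure of irrelevant information and the use of these inequalities from this line of work. Its bounds concern the complete model. So do the results on the need to interpolate in linear regression [CDK22, CB26]. The location of memorization has been studied experimentally, for example in [MMS+23, EMM+26].

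Spectral lower bounds on the dimension of a feature map are well known; see Kamath, Montasser and Srebro [KMS20]. There the input distribution is fixed and the features are independent of the target. Neither condition holds here. The inputs come from $N$ small random sets, on which a feature map may be much more degenerate than it is on average, and the map is trained on those same sets. Most of our proof deals with these two issues.

The theory of manifold capacity [CLS18] counts the randomly labeled manifolds of a given geometry that a linear layer can separate. We instead optimize over all representations. The lookup value is a variant of the spectral contrastive loss of HaoChen et al. [HWGM21], and the storage rule is the classical correlation memory [Koh72]. Our proof uses the log-determinant potential of online row sampling [CMP16] and Tropp's matrix supermartingale [Tro11].

## 2 Setting and Definitions

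For a measure $\nu$ we write $\nu[g]=\int g\,d\nu$. Information is measured in nats.

**The tail:** Let $X$ and $\Theta$ be finite sets. A *prior* is a distribution $\pi$ on $\Theta$ together with a distribution $M_\theta$ on $X$ for each $\theta$. Let $\mu=\mathbb E_\pi M_\theta$. We assume that $\pi$ and $\mu$ have full support.

The learner receives $S=(z_1,\dots,z_N)$. The $z_j=(\theta_j,y_j)$ are independent, with $\theta_j\sim\pi$ and an independent uniform label $y_j\in\{\pm1\}$. For $z=(\theta,y)$, let $P_z$ be the law of $(x,y)$ with $x\sim M_\theta$. The test distribution is $P=\frac1N\sum_jP_{z_j}$.

Here $\theta_j$ stands for whatever the data reveal about subpopulation $j$. In both applications it is a single training input, and $M_{\theta_j}$ is the conditional law of a second input from the same subpopulation.

This is the singleton part of the usual mixture model. Suppose the labeled components are i.i.d., and their frequencies are exchangeable and independent of the components. Condition on the number of examples drawn from each component. The components seen once then have equal expected frequency, and all other examples are independent of them. Those other examples, and any pretraining data, count as part of the learner's randomness.

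**Networks and gain:** A learner $\mathcal A$ of *width* $D$ outputs a representation $\varphi:X\to\mathbb R^D$ and a last layer $w\in\mathbb R^D$. It predicts with $f(x)=\langle w,\varphi(x)\rangle$. It has *range* $R\ge1$ if $\mathbb E\,\mu[f^2]\le R^2$, which holds in particular if $|f|\le R$. Its gain is
$$\mathrm{gain}(\mathcal A)=1-\mathbb E\,P\big[(y-f(x))^2\big].$$
Predicting zero gives gain $0$, and perfect prediction gives gain $1$.

**Memorization by the representation:** The memorization score of [Fel20, FZ20] measures the effect of one example on one prediction. We measure its effect on $\varphi$. Let $S^{(j)}$ be $S$ with $z_j$ replaced by an independent copy, and define
$$\mathrm{mem}(\varphi)=\frac1N\sum_{j=1}^N d_{\rm TV}\Big(\big(S,\varphi(S)\big),\big(S,\varphi(S^{(j)})\big)\Big).$$
By the triangle inequality, this is at most twice the corresponding quantity for deleting $z_j$. It is at most $\varepsilon+\delta$ for an $(\varepsilon,\delta)$-differentially private representation. It is zero for a *frozen* representation, meaning one that is independent of $S$.

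**The lookup value:** Write $\mathbb E_{\rm same}$ for expectation over $\theta\sim\pi$, $x\sim M_\theta$, and $\mathbb E_{\rm diff}$ for expectation over $(\theta,x)\sim\pi\otimes\mu$. For real $n>0$ define
$$H(D,n)=\max_{k:\Theta\times X\to\mathbb R,\ \operatorname{rank}k\le D}\Big\{1-\mathbb E_{\rm same}(1-k)^2-n\,\mathbb E_{\rm diff}\,k^2\Big\}.$$
This measures how well a similarity score of rank $D$ recognizes a subpopulation against $n$ distractors.

Let $p_\theta=dM_\theta/d\mu$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E\,p_\theta\otimes p_\theta$ on $L^2(\mu)$. Then
$$H(D,n)\le(\lambda_1+\dots+\lambda_D)/n.\tag{1}$$
Indeed, write $k_\theta=k(\theta,\cdot)$ and let $\Pi$ project onto the span of these functions. The objective is at most $\mathbb E[2\langle p_\theta,k_\theta\rangle-n\|k_\theta\|^2]\le\mathbb E\|\Pi p_\theta\|^2/n$.

## 3 Results

### 3.1 The capacity of the last layer

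**Theorem 1.** *Fix any prior and positive integers $N,D$.*

*(a) Some learner with a frozen representation, width $D$ and range $1$ has gain at least $H(D,N)$.*

*(b) Let $0<\delta\le1/3$ and*
$$n=\frac{\delta^4N}{100\ln^3(3DR/\delta)}.\tag{2}$$
*Every learner of width $D$ and range $R$ satisfies*
$$\mathrm{gain}(\mathcal A)\le2\,\mathrm{mem}(\varphi)+\frac{64}{\delta}H(D,n)+13\delta.$$

Suppose a learner has gain $\gamma>0$, and take $\delta=\gamma/52$. Then either $\mathrm{mem}(\varphi)\ge\gamma/4$, or $H(D,n)=\Omega(\gamma^2)$. In the second case, the additive rule already achieves gain $\Omega(\gamma^2)$ on a tail that, for constant $\gamma$, is shorter by only a polylogarithmic factor.

The proof is in Appendix A. A minimax argument turns a small lookup value into a decomposition of every subpopulation. We then reveal the subpopulations one at a time, conditionally on $\varphi$, and discard the probability mass on which $\varphi$ has changed their law. What remains dominates, in the positive semidefinite order, the second moments of a population in which almost every input occurs with both labels. No linear layer can explain the labels of that population.

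The theorem applies equally to any rounded, noised or distilled version of a representation. When the lookup value is small, such operations cannot remove the memorization and preserve the gain.

It also predicts the outcome of reversing the experiment in [FZ20]. Withhold 30% of the tail while training $\varphi$, and then fit $w$ on all the data. For the withheld subpopulations $\mathrm{mem}(\varphi)=0$. Their gain is therefore limited by the lookup value, even if the last layer fits all their training labels.

### 3.2 Hypercube clusters

A hypercube cluster [BBFST21] is a random subcube of $\{\pm1\}^d$. Each coordinate is independently fixed to a uniform sign with probability $\rho$, and examples are uniform in the subcube. The learner sees one example from each of $N$ clusters. Thus $\theta$ is uniform, and $x\sim M_\theta$ has independent coordinates with means $\rho\theta_i$.

Let $\mathcal C$ denote the clusters and their labels. Then $I(S;\varphi\mid\mathcal C)$ counts only the information that $\varphi$ holds about the noise in the training inputs.

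**Theorem 2.** *Let $\ln^2N\le d\le N^{O(1)}$ and $\rho^2=1000\ln N/d$. Fix $\gamma>0$ and let $N$ be sufficiently large.*

*(a) A learner with one hidden layer of $2N$ ReLUs has gain at least $1-1/N$.*

*(b) A learner with a frozen representation of width $N^{O(\ln d)}$ has gain at least $1-4/N$.*

*(c) Every learner of width $D\le D_*:=N^{(\ln d)/100}$ and range $\exp(N^{1/10})$ satisfies*
$$\mathrm{mem}(\varphi)\ge\tfrac12\mathrm{gain}(\mathcal A)-O(N^{-0.03}).\tag{3}$$

*(d) If a learner as in (c) has gain at least $\gamma$, then for an absolute constant $c>0$,*
$$I(S;\varphi\mid\mathcal C)\ge c\gamma^2\,\frac{Nd}{\ln N}\,D^{-30/\ln N}.$$

For $D\le N^C$ the last factor is at least the constant $e^{-30C}$. The whole dataset has $N(d+1)$ bits, so at polynomial width (d) is optimal within a factor $O(\log N)$. The proof is in Appendix B.

### 3.3 A tail that requires exponential width

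Let $q$ be the power of two with $N^2\le q<2N^2$. A *subspace cluster* is given by a uniformly random symmetric matrix $A\in\mathbb F_q^{m\times m}$. Its examples are $(u,Au)$ for uniform $u\ne0$. We write them as $d=2m\log_2q$ signs, using a basis of $\mathbb F_q$ over $\mathbb F_2$. Choose $m$ as large as possible subject to $d\le N^{1/10}$. The learner again sees one example per cluster.

A *quadratic network* has hidden layers $v\mapsto(Wv+b)^2$, with the square taken coordinatewise, followed by a linear output layer.

**Theorem 3.** *For subspace clusters and sufficiently large $N$:*

*(a) Some learner has gain at least $1-2/N$ and outputs a quadratic network of width $O(Nd\log N)$ with $\Delta=\lceil\log_2d\rceil+\lceil\log_2\log_2q\rceil$ hidden layers.*

*(b) Every learner of width $D\le D_*:=2^d/(4N^4)$ and range $\exp(N^{1/10})$ satisfies (3).*

A frozen one-hot representation of width $2^d$ can express any function, so the width in (b) is optimal up to a factor polynomial in $N$. The proofs for this subsection and the next are in Appendix C.

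### 3.4 Do other losses or more layers help?

**Corollary 4.** *Consider either tail above, with its value of $D_*$. Let $\varphi$ have width $D$, and suppose the predictor satisfies $|f|\le R$ everywhere, where $1\le R\le\exp(N^{1/10})$. The following bounds hold up to an additive $O(N^{-0.03})$.*

*(a) If $f$ is a polynomial of degree $r$ in $\varphi(x)$ and $(D+1)^r\le D_*$, then $\mathrm{mem}(\varphi)\ge\mathrm{gain}(\mathcal A)/2$.*

*(b) If $f$ is linear in $\varphi(x)$, $D\le D_*$, and the expected cross-entropy is at most $\ln2-\gamma$, then $\mathrm{mem}(\varphi)\ge4\gamma/(4+R)$.*

*(c) Suppose $f$ is linear in $\varphi(x)$ and $\Pr[yf(x)\ge1]\ge\frac12+\gamma$ on a test example, with $\gamma>0$. If $(D+1)^{CR/\gamma}\le D_*$ for a suitable absolute constant $C$, then $\mathrm{mem}(\varphi)\ge\gamma^2/8$.*

**Corollary 5.** *Suppose a learner for subspace clusters has gain $\gamma$ and range $\exp(N^{1/10})$, and outputs a quadratic network of polynomial width with $\Delta$ hidden layers. For every $i\ge2\log_2\log_2N+O(1)$, the map $\varphi_i$ computed by the first $i$ layers has $\mathrm{mem}(\varphi_i)\ge\gamma/2-o(1)$.*

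Since $\Delta=\Theta(\log N)$, only a vanishing fraction of these layers can be free of memorization.

## 4 Discussion

Fitting rare examples and generalizing from them place different demands on a last layer. Fitting needs width about $N$. Generalizing without help from the representation needs a similarity score of rank $D$ that recognizes subpopulations it has never seen. When no such score exists, pretraining on independent data cannot supply one, and the representation must depend on the individual examples. This gives a reason for the finding of [FZ20] that does not depend on the optimizer.

The results are necessary conditions on accurate networks. They do not describe the path taken by gradient descent, and we have not estimated the lookup value of natural images. The experiment in Section 3.1 is one way to probe it.

Two mathematical cases remain open: unrestricted 0–1 loss, and several trainable ReLU layers above a frozen representation. For a fixed input distribution, strong dimension lower bounds under 0–1 loss are known to imply new threshold circuit lower bounds [KMS20]. See [BHKR26] for recent progress on a related notion.

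## A Proof of Theorem 1

For (a), factor a maximizer for $H(D,N)$ as $k(\theta,x)=\langle\alpha(\theta),\varphi(x)\rangle$ and set $w=\sum_jy_j\alpha(\theta_j)$. The labels are independent signs, so the expected loss is
$$\mathbb E_{\rm same}(1-k)^2+(N-1)\mathbb E_{\rm diff}k^2.\tag{4}$$
Also $\mathbb E\mu[f^2]=N\mathbb E_{\rm diff}k^2\le1$, because $H\ge0$.

We turn to (b). Constant scores give $H(D,n)\ge1/(n+1)$, so the claim is trivial if $n<1$. Assume $n\ge1$. Let $Z=X\times\{\pm1\}$, and let $Q$ be the product of $\mu$ and a uniform label. Write $\mathbb E_0$ for expectation over $z=(\theta,y)$ drawn from the prior.

### A.1 Diffuse measures

Let $s:Z\to[0,\infty)$. Call a random nonnegative measure $\nu$ on $Z$ *$s$-diffuse* if
$$\mathbb E\max_v\Big\{2\nu[g\langle v,\psi\rangle]-\nu[\langle v,\psi\rangle^2]-n\|v\|^2\Big\}\le Q[sg^2]\tag{5}$$
for every $g:Z\to\mathbb R$ and every vector-valued $\psi$ on $Z$ with $Q[\psi\psi^\top]\preceq I$ and $\|\psi\|^2\le2D$ pointwise.

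**Lemma 6.** *Let $z$ have density $\eta$ relative to the prior. Let $c(z)\in[0,1]$ and $\tilde\eta=c\eta$. Suppose there are real functions $u_\theta,\ell_\theta,h_\theta$ on $X$ with $(1-u_\theta)p_\theta=\ell_\theta+h_\theta$ and*
$$\mathbb E_0\big[\tilde\eta(z)\,\mu[h_\theta\,g(\cdot,y)]^2\big]\le t\,Q[g^2]\quad\text{for all }g.\tag{6}$$
*Then $c(z)P_z$ is $s$-diffuse for some $s$ with*
$$Q[s]=\mathbb E_0\Big[\tilde\eta(z)\Big(M_\theta[u_\theta^2]+\frac4n\mu[\ell_\theta^2]\Big)\Big]+\frac{4tD}n.$$

*Proof.* Since $c\le1$, the maximum in (5) for $cP_z$ is at most $c$ times the maximum for $P_z$.

Extend $p_\theta,\ell_\theta,h_\theta$ to functions $p_z,\ell_z,h_z$ of $(x,y')\in Z$ by multiplying them by $2\cdot\mathbf 1[y'=y]$. Then $p_z=dP_z/dQ$. For all reals $g,a,u$ we have $2ga-a^2\le2(1-u)ga+u^2g^2$. Apply this with $a=\langle v,\psi\rangle$ and maximize over $v$. The maximum for $P_z$ is then at most
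$$Q[p_zu_\theta^2g^2]+\frac1n\big\|Q[(\ell_z+h_z)g\psi]\big\|^2.$$

The condition $Q[\psi\psi^\top]\preceq I$ gives $\|Q[\ell_zg\psi]\|^2\le Q[\ell_z^2g^2]$. Applying (6) to each coordinate of $g\psi$ gives
$$\mathbb E_0\big[\tilde\eta\,\|Q[h_zg\psi]\|^2\big]\le tQ[g^2\|\psi\|^2]\le2tD\,Q[g^2].$$
So (5) holds with $s=\mathbb E_0[\tilde\eta(p_zu_\theta^2+2\ell_z^2/n)]+4tD/n$. Finally, $Q[\ell_z^2]=2\mu[\ell_\theta^2]$. ∎

### A.2 A decomposition from the lookup value

**Lemma 7.** *There are a decomposition $(1-u_\theta)p_\theta=\ell_\theta+h_\theta$ and a number $\kappa\ge0$ such that*
$$\mathbb E\mu[\ell_\theta^2]=\kappa,\qquad \mathbb E\,h_\theta\otimes h_\theta\preceq\frac\kappa DI,\qquad\mathbb E_{\rm same}u^2+\frac\kappa n\le4H(D,n).$$

*Proof.* We work in $L^2(\mu)$. Put $\tilde p_\theta=(1-u_\theta)p_\theta$ and
$$F(u,K)=\mathbb E_{\rm same}u^2+\frac1n\mathbb E\langle\tilde p_\theta,K\tilde p_\theta\rangle.$$
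Here $u$ ranges over real functions on the support of the joint law of $(\theta,x)$. The operator $K$ ranges over the compact convex set $\{0\preceq K\preceq I,\ \operatorname{tr}K\le D\}$. The function $F$ is convex and coercive in $u$ and affine in $K$. By the minimax theorem,
$$V:=\min_u\max_KF=\max_K\min_uF.$$

Take a minimizer $u$ on the left. Let $\kappa$ be the sum of the top $D$ eigenvalues of $\mathbb E\tilde p_\theta\otimes\tilde p_\theta$, so that $V=\mathbb E_{\rm same}u^2+\kappa/n$. Let $\ell_\theta$ be the projection of $\tilde p_\theta$ onto the corresponding eigenvectors, and let $h_\theta$ be the remainder. The first two claims follow. It remains to prove $V\le4H(D,n)$.

Taking $K$ to be the projection onto constants and using Jensen's inequality gives
$$V\ge\min_a\{a^2+(1-a)^2/n\}=\frac1{n+1}\ge\frac1{2n}.$$

Now take a maximizer $K$ on the right, and let $u$ instead minimize $F(\cdot,K)$. Set $\zeta_\theta=K^{1/2}\tilde p_\theta/n$ and $k_\theta=K^{1/2}\zeta_\theta$. The first-order condition says that $u=k$ on the support of the joint law. Hence
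$$n\|\zeta_\theta\|^2=\langle\tilde p_\theta,k_\theta\rangle=M_\theta[(1-k_\theta)k_\theta]\le\tfrac14,$$
and
$$V=\mathbb E_{\rm same}k^2+n\mathbb E\|\zeta_\theta\|^2=\mathbb E_{\rm same}k.$$
Also $\|k_\theta\|\le\|\zeta_\theta\|$.

The score $k$ may have large rank, so we project it at random. Define $\xi_x$ by $\langle\zeta,\xi_x\rangle=(K^{1/2}\zeta)(x)$ for all $\zeta$. Then $\mathbb E_\mu\|\xi_x\|^2=\operatorname{tr}K\le D$. For independent standard Gaussian vectors $G_1,\dots,G_D$, put
$$\hat k(\theta,x)=\frac1D\sum_{i=1}^D\langle G_i,\zeta_\theta\rangle\langle G_i,\xi_x\rangle.$$
This has rank at most $D$ and mean $k$. Its second moment satisfies $\mathbb E_G\hat k^2\le2k^2+\|\zeta_\theta\|^2\|\xi_x\|^2/D$. Therefore
$$\mathbb E_G\big[\mathbb E_{\rm same}\hat k^2+n\mathbb E_{\rm diff}\hat k^2\big]\le2\mathbb E_{\rm same}k^2+\frac1{4n}+3n\mathbb E\|\zeta_\theta\|^2\le4V.$$
The expected objective of $\hat k/4$ is thus at least $V/2-V/4=V/4$. ∎

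### A.3 Revealing the tail sequentially

Let $\mathcal F_j$ be generated by $\varphi,z_1,\dots,z_j$.

**Proposition 8.** *Consider a learner of width $D$ and range $R$, and let $n\ge1$ be given by (2). Let $0\le\nu_j\le P_{z_j}$ be $\mathcal F_j$-measurable measures. Suppose that, conditionally on $\mathcal F_{j-1}$, the measure $\nu_j$ is $s_j$-diffuse for an $\mathcal F_{j-1}$-measurable $s_j$. Let $\bar r_j$ be the $Q$-density of $\mathbb E[\nu_j\mid\mathcal F_{j-1}]$, and let $r_j=\min(1,\bar r_j)$. Then*
$$\mathrm{gain}(\mathcal A)\le13\delta+\frac2N\sum_{j=1}^N\mathbb E\Big(Q[1-r_j]+\frac{Q[s_j]}\delta\Big).$$

*Proof.* Put $\Phi(x,y)=(y,\varphi(x))$. We work in the span of its values, which has dimension at most $2D$. Set
$$L=2\ln(3DR/\delta),\qquad b=\lfloor\delta N/L\rfloor,\qquad\Omega_0=\frac{\delta N}{1+R^2}.$$
Since $n\ge1$, we have $b\ge\delta N/(2L)$. Also $\ln(1+N/\Omega_0)\le L$. Divide the indices into consecutive blocks of length $b$, the last possibly shorter. The number of blocks is $N_b\le3L/\delta$.

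**Step 1: weights.** We define $\mathcal F_{j-1}$-measurable functions $\omega_j:Z\to[0,1]$, and write $\Omega_j=\Omega_0+\sum_{i\le j}\omega_i$ and $B_j=Q[\Omega_j\Phi\Phi^\top]$. Each $B_j$ is invertible. Let $\Omega$ and $B$ denote the values at the start of the current block. For $j$ in this block, set
$$\sigma=\min\Big\{1,\frac\Omega b,\frac{2D}{b\,\Phi^\top B^{-1}\Phi}\Big\},\qquad r_j'=r_j\mathbf 1[s_j\le\delta r_j],\qquad\omega_j=\sigma r_j'.$$
Let $\Omega'$ and $B'$ be the values at the end of the block. Since $\omega_j\le\Omega/b$, we have $\Omega\le\Omega'\le2\Omega$ and $B\preceq B'\preceq2B$.

**Step 2: little mass is lost.** By definition $Q[r_j-r_j']\le Q[s_j]/\delta$. Wherever $\sigma<1$, one of the last two terms attains the minimum. Thus
$$1-\sigma\le\sigma\Big(\frac b\Omega+\frac b{2D}\Phi^\top B^{-1}\Phi\Big).$$
Multiply by $r_j'$, sum over the block, and use $a\le2\ln(1+a)$ for $a\in[0,1]$:
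$$\begin{aligned}\sum_{j\in\text{block}}Q[r_j'-\omega_j]&\le b\,Q\Big[\frac{\Omega'-\Omega}\Omega\Big]+\frac b{2D}\operatorname{tr}\big(B^{-1}(B'-B)\big)\\&\le2b\,Q\Big[\ln\frac{\Omega'}\Omega\Big]+\frac bD\ln\frac{\det B'}{\det B}.\end{aligned}$$
We have $\Omega_N\le e^L\Omega_0$ and hence $B_N\preceq e^LB_0$. The sum over all blocks therefore telescopes to at most $4bL\le4\delta N$. With $\omega=\frac1N\sum_j\omega_j$, we obtain
$$Q[1-\omega]\le4\delta+\frac1N\sum_j\Big(Q[1-r_j]+\frac{Q[s_j]}\delta\Big).\tag{7}$$

**Step 3: second moments within a block.** Let $a_j=\omega_j/\bar r_j$, with $0/0=0$, so that $a_j\le\sigma$. Put $\psi_j=\sqrt{ba_j}\,B^{-1/2}\Phi$. The definition of $\sigma$ gives $Q[\psi_j\psi_j^\top]\preceq I$ and $\|\psi_j\|^2\le2D$.

Let $C_j=\nu_j[\psi_j\psi_j^\top]$, and write $\mathbb E_{j-1}$ for expectation given $\mathcal F_{j-1}$. Then
$$\Sigma_j:=\mathbb E_{j-1}C_j=b\,B^{-1/2}Q[\omega_j\Phi\Phi^\top]B^{-1/2}.$$
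For $g=\langle v',\psi_j\rangle$, the maximum in (5) equals $v'^\top C_j^2(C_j+nI)^{-1}v'$. Since $s_ja_j\le\delta\omega_j$, diffuseness gives
$$\mathbb E_{j-1}\,C_j^2(C_j+nI)^{-1}\preceq Q[s_j\psi_j\psi_j^\top]\preceq\delta\Sigma_j.$$
Define $Y_j=C_j(C_j+nI)^{-1}$. Because $nY_j=C_j-C_j^2(C_j+nI)^{-1}$,
$$0\preceq Y_j\preceq I,\qquad nY_j\preceq C_j,\qquad n\mathbb E_{j-1}Y_j\succeq(1-\delta)\Sigma_j.$$

We use the following consequence of Lieb's concavity theorem [Tro11]. For a fixed symmetric matrix $W$ and a bounded random symmetric matrix $U$,
$$\mathbb E\operatorname{tr}e^{W+U}\le\operatorname{tr}\exp(W+\ln\mathbb Ee^U).$$
Let $\beta=1-e^{-\delta}\ge\delta(1-\delta/2)$. Convexity gives $e^{-\delta Y_j}\preceq I-\beta Y_j$. By operator monotonicity of the logarithm, $\ln\mathbb E_{j-1}e^{-\delta Y_j}\preceq-\beta\mathbb E_{j-1}Y_j$. Hence $\operatorname{tr}\exp\sum_j(\beta\mathbb E_{j-1}Y_j-\delta Y_j)$ is a supermartingale along the block, with initial value at most $2D$.

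We have $\ln(2DN_b/\delta)\le2L$. By Markov's inequality, with probability at least $1-\delta/N_b$ the final exponent is $\preceq2L\,I$. In that case
$$\sum_{j\in\text{block}}C_j\succeq(1-2\delta)\sum_{j\in\text{block}}\Sigma_j-\frac{2nL}\delta I.$$
Conjugate by $B^{1/2}$, divide by $b$, and use $a_j\le1$ and $\nu_j\le P_{z_j}$:
$$\sum_{j\in\text{block}}P_{z_j}[\Phi\Phi^\top]\succeq(1-2\delta)(B'-B)-\frac{2nL}{\delta b}B.$$

**Step 4: summing the blocks.** By (2),
$$N_b\cdot\frac{2nL}{\delta b}\le\frac{12nL^3}{\delta^3N}\le\delta.$$
Every block has $B\preceq B_N$. So with probability at least $1-\delta$,
$$N\,P[\Phi\Phi^\top]\succeq(1-3\delta)B_N-B_0.\tag{8}$$
This matrix inequality covers all last layers at once. Evaluating it at $(1,-w)$ gives
$$P[(y-f)^2]\ge(1-3\delta)\,Q[\omega\,(y-f)^2]-\frac{\Omega_0}N\big(1+\mu[f^2]\big).$$
For each $x$, the average of $(y-f(x))^2$ over the two labels is at least $1$. Since $0\le\omega\le1$,
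$$Q[\omega\,(y-f)^2]\ge\mu\big[\min\{\omega(\cdot,1),\omega(\cdot,-1)\}\big]\ge1-2Q[1-\omega].$$
On the event (8), therefore,
$$1-P[(y-f)^2]\le3\delta+2Q[1-\omega]+\frac{\Omega_0}N\big(1+\mu[f^2]\big).$$
The last term has expectation at most $\delta$. Outside the event the left side is at most $1$, which contributes another $\delta$. Taking expectations and applying (7) completes the proof. ∎

### A.4 Completing the proof

Let $\eta_j$ be the density of $z_j$ given $\mathcal F_{j-1}$, relative to the prior. Take $\nu_j=\min\{1,1/\eta_j(z_j)\}P_{z_j}$, so that $\tilde\eta_j=\min(\eta_j,1)\le1$.

The decomposition of Lemma 7 then satisfies (6) with $t=\kappa/D$. Lemma 6 gives
$$Q[s_j]\le\mathbb E_{\rm same}u^2+8\kappa/n\le32H(D,n).$$

Moreover $\mathbb E_{j-1}\nu_j=\mathbb E_0[\tilde\eta_jP_z]\le Q$, so $Q[1-r_j]=\mathbb E_0(1-\eta_j)_+$. The expectation of this quantity is the total variation distance between the law of $(\varphi,z_{<j},z_j)$ and the law in which $z_j$ is independent of $(\varphi,z_{<j})$. The latter is the law of $(\varphi(S^{(j)}),z_{<j},z_j)$. The distance is therefore at most the $j$-th term in the definition of $\mathrm{mem}(\varphi)$. Proposition 8 now gives (b). ∎

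## B Proof of Theorem 2

Let $a=\rho^2d=1000\ln N$ and $v=\langle\theta,x\rangle/(\rho d)$. Let $U$ denote either $v$ under $\mathbb E_{\rm diff}$ or $1-v$ under $\mathbb E_{\rm same}$. In both cases Hoeffding's inequality gives $\Pr[|U|\ge s]\le2e^{-as^2/2}$. Integrating, $\mathbb EU^{2i}\le2(2i/a)^i$ for all integers $i\ge1$.

**Part (a).** Let $k=\mathbf 1[v\ge1/2]$ and $f=\sum_jy_jk(\theta_j,\cdot)$. By (4), the loss is at most $2Ne^{-a/8}\le1/N$. Since $\langle\theta_j,x\rangle$ is an integer, each indicator is a difference of two ReLUs.

**Part (b).** Let $r=\lceil\ln N\rceil$ and
$$G(v)=r\binom{2r-1}r\int_0^v\big(s(1-s)\big)^{r-1}ds.$$
This polynomial satisfies $1-G(v)=G(1-v)$ and $|G(v)|\le4^r|v|^r(1+|v|)^r$. Hence $G(v)^2\le64^r(v^{2r}+v^{4r})$. For large $N$,
$$\mathbb E\,G(U)^2\le4(128r/a)^r\le4e^{-2r}\le4/N^2.$$
By (4), the score $k=G(v)$ gives loss at most $4/N$. It is linear in the monomials of $x$ of degree below $2r$, and there are at most $(d+1)^{2r}$ of them.

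**Part (c).** In terms of the Fourier characters, $p_\theta(x)=\sum_{J\subseteq[d]}\rho^{|J|}\chi_J(\theta)\chi_J(x)$. The eigenvalues in (1) are therefore $\rho^{2|J|}$. Let $k_0=(\ln N)/30$. Then
$$\sum_{|J|\le k_0}\rho^{2|J|}\le\sum_{i\le k_0}\frac{a^i}{i!}\le\Big(\frac{ea}{k_0}\Big)^{k_0}=(30000e)^{(\ln N)/30}\le\sqrt N.\tag{9}$$
Define
$$\Lambda=\frac{D^{-1/k_0}}{2\rho^2}=\frac{d\,D^{-30/\ln N}}{2000\ln N}.$$
For $D\le D_*$ we have $\Lambda\ge d^{0.7}/(2000\ln N)$, which tends to infinity. In particular $D\rho^{2k_0}\le1$, so $\lambda_1+\dots+\lambda_D\le\sqrt N+1$.

Take $\delta=N^{-0.03}$. Since $\ln(3DR/\delta)=O(N^{0.1})$, equation (2) gives $n=\Omega(N^{0.58})$. By (1), $H(D,n)/\delta=O(N^{-0.05})$. Theorem 1 now gives (3).

**Part (d).** We use two standard facts about the uniform measure on the cube.

- Hypercontractivity [OD14]: $\|F\|_p^2\le\sum_J(p-1)^{|J|}\hat F(J)^2$ for $p\ge2$.
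- Strong data processing [AG76]: applying $\rho$-correlated noise to a distribution multiplies its KL divergence from uniform by at most $\rho^2$.

*Reducing to a symmetric learner.* We first bound $I(S;\varphi)$. For this purpose we may shuffle $S$ uniformly before running the learner, which preserves the gain and range and cannot increase $I(S;\varphi)$. Let $\iota=I(S;\varphi)/N$ and $I_j=I(z_j;\varphi,z_{<j})$. The $z_j$ are independent, so $\sum_jI_j=N\iota$.

Given the multiset of examples, $\varphi$ and $z_{<j}$, the remaining examples are in uniformly random order. The conditional law of $y_j$ thus depends only on $Y=\sum_iy_i$ and $y_{<j}$. Consequently
$$\sum_jI(y_j;\varphi,z_{<j})\le\sum_jI(y_j;Y\mid y_{<j})\le\ln(N+1).\tag{10}$$

We apply Proposition 8 with $\delta$ and $n$ as in (c), with $\eta_j$ as in Appendix A.4, and with $\nu_j=\min\{1,e^\Lambda/\eta_j(z_j)\}P_{z_j}$. Thus $\tilde\eta_j=\min(\eta_j,e^\Lambda)$.

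*Diffuseness.* In Lemma 6, take $u=0$. Let $\ell_\theta$ be the part of $p_\theta$ of degree at most $k_0$, and let $h_\theta$ be the rest. By (9), $\mu[\ell_\theta^2]\le\sqrt N$ for every $\theta$.

For a fixed label $y$, hypercontractivity in $\theta$ gives
$$\big\|\mu[h_\theta g(\cdot,y)]\big\|_{2\Lambda}^2\le(2\Lambda\rho^2)^{k_0}\mu[g(\cdot,y)^2]\le\frac2DQ[g^2].$$
Here we used $2\Lambda\rho^2=D^{-1/k_0}\le1$. Since $\tilde\eta_j\le e^\Lambda$ and $\mathbb E_0\tilde\eta_j\le1$, we have $\|\tilde\eta_j\|_{\Lambda/(\Lambda-1)}\le e$. Hölder's inequality gives (6) with $t=6/D$. Hence $Q[s_j]\le(4\sqrt N+24)/n=o(\delta)$.

*Lost mass.* Let $\bar P_j=\mathbb E_{j-1}P_{z_j}$. Then
$$Q[1-r_j]\le d_{\rm TV}(\bar P_j,Q)+\mathbb E_0(\eta_j-e^\Lambda)_+.$$
The second term is at most $\mathbb E_0[\eta_j(\ln\eta_j)_+]/\Lambda$. Since $-\eta\ln\eta\le1$, its expectation is at most $(I_j+1)/\Lambda$.

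For the first term, condition on the label and apply strong data processing:
$$\mathbb E\,\mathrm{KL}(\bar P_j\|Q)\le I(y_j;\varphi,z_{<j})+\rho^2I_j.$$
Pinsker's inequality, Jensen's inequality, (10) and Proposition 8 now give
$$\gamma\le\frac{2(\iota+1)}\Lambda+\sqrt{2\rho^2\iota}+o(1)\le\frac{2\iota}\Lambda+\sqrt{\frac\iota\Lambda}+o(1).$$
So $\iota\ge\gamma^2\Lambda/10$ for large $N$. The same lower bound then holds for the original learner.

*Removing the relevant information.* The set $T\subseteq[N]\times[d]$ of fixed coordinates is independent of $(S,\varphi)$ and contains each pair with probability $\rho$. The variable $\mathcal C$ consists of the labels, the set $T$, and the input bits indexed by $T$.

The input bits are independent and uniform. Shearer's entropy inequality, applied conditionally on $\varphi$ and the labels, therefore gives $I(\mathcal C;\varphi)\le N\ln2+\rho I(S;\varphi)$. Since $\mathcal C\to S\to\varphi$ is a Markov chain,
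$$I(S;\varphi\mid\mathcal C)=I(S;\varphi)-I(\mathcal C;\varphi)\ge(1-\rho)\frac{\gamma^2N\Lambda}{10}-N\ln2.$$
As $\rho\to0$ and $\Lambda\to\infty$, this is at least $\gamma^2N\Lambda/20$ for large $N$. ∎

## C Proofs of Theorem 3 and Its Corollaries

**Proof of Theorem 3.** The domain is $X=\{(u,v):u\ne0\}$, of size $(q^m-1)q^m$. For $x=(u,v)$ and $x'=(u',v')$, define the nondegenerate bilinear form
$$[x,x']=u\cdot v'-u'\cdot v.$$
It vanishes on any two points of one cluster, because $A$ is symmetric.

The law of $A$ is invariant under $A\mapsto G^\top AG$ for invertible $G$. We may therefore compute with the first one or two columns of $A$. This shows that $Au$ is uniform for $u\ne0$, so $\pi=\mu$ is uniform on $X$. It also shows that, for linearly independent $u,u'$, the pair $(Au,Au')$ is uniform subject to the single constraint $[x,x']=0$.

*(a)* Use $k(\theta,x)=\mathbf 1\{[\theta,x]=0\}$ and $f=\sum_jy_jk(\theta_j,\cdot)$. Within a cluster $k=1$, while $\mathbb E_{\rm diff}k^2\le q^{2m-1}/|X|\le2/q$. By (4), the loss is at most $2/N$.

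For fixed $\theta_j$, the condition $[\theta_j,x]=0$ consists of $\log_2q$ linear equations over $\mathbb F_2$. Its indicator is a product of $\log_2q$ factors $(1+\chi)/2$, where each $\chi$ is a product of input signs. Two quadratic units multiply two numbers, since $4ab=(a+b)^2-(a-b)^2$. Binary trees of multiplications, padded with constants, give the stated width and depth.

*(b)* Let $T(x,x')=M_x(x')$. This is a symmetric stochastic matrix, and the $\lambda_i$ in (1) are the eigenvalues of $T^2$. Put
$$W(x,x')=\frac q{|X|}\mathbf 1\{[x,x']=0\},\qquad\epsilon=\frac{q-1}{q^m-1}\le q^{1-m}.$$
The matrices $T$ and $W$ agree wherever $u,u'$ are linearly independent. Restricted to the remaining entries, each is symmetric and nonnegative with row sums $\epsilon$. So $\|T-W\|\le2\epsilon$.

For a nontrivial additive character $\chi$ of $\mathbb F_q$,
$$W(x,x')=\frac1{|X|}\sum_{c\in\mathbb F_q}\chi(c[x,x']).$$
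The term $c=0$ is the projection onto constants. For $c\ne0$, the matrix $\chi(c[x,x'])$ is a submatrix of a Hadamard matrix of order $q^{2m}$, so its norm is at most $q^m$. These terms contribute at most $(q-1)q^m/|X|=\epsilon$ in total.

It follows that $\lambda_2\le9\epsilon^2\le9q^22^{-d}$. For $D\le D_*$ we get $\lambda_1+\dots+\lambda_D\le10$ and $\ln D\le N^{1/10}$. Theorem 1 with $\delta=N^{-0.03}$ gives (3), as in Appendix B. ∎

**Proof of Corollary 4.**

*(a)* Replace $\varphi$ by the vector of its monomials of degree at most $r$. This has width at most $(D+1)^r$. It is a fixed function of $\varphi$, so its memorization is no larger. Apply (3).

*(b)* We have $\ln2-\ln(1+e^{-yf})=yf/2-\ln\cosh(f/2)$. Comparing derivatives shows that $\ln\cosh s\ge s^2/(2+|s|)$. With $\tilde f=2f/(4+R)$, it follows that
$$\gamma\le\mathbb E\,P\Big[\frac{yf}2-\frac{f^2}{8+2R}\Big]=\frac{4+R}8\,\mathbb E\,P[2y\tilde f-\tilde f^2].$$
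The last expectation is the gain of $\tilde f$. Apply (3).

*(c)* Let $\mathrm{clip}(s)=\max(-1,\min(1,s))$. The hypothesis gives $\mathbb E\,P[y\,\mathrm{clip}(f)]\ge2\gamma$. By Jackson's theorem, a 1-Lipschitz function on $[-R,R]$ is uniformly within $\gamma$ of a polynomial of degree $O(R/\gamma)$. Let $G$ be such a polynomial for $\mathrm{clip}$. Then $|G(f)|\le2$ and $\mathbb E\,P[yG(f)]\ge\gamma$. So $\gamma G(f)/4$ has gain at least $\gamma^2/4$. Apply (a). ∎

**Proof of Corollary 5.** Let $D=N^{O(1)}$ bound the width. The output is a polynomial in $\varphi_i(x)$ of degree at most $r=2^{\Delta-i}\le4d(\log_2q)2^{-i}$. If $2^i\ge8\log_2q\cdot\log_2(D+1)$, then $(D+1)^r\le2^{d/2}\le D_*$ for large $N$. This condition holds for $i\ge2\log_2\log_2N+O(1)$. Apply Theorem 3(b) to the vector of monomials of $\varphi_i$, as in Corollary 4(a). ∎
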